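# The Square-Root Cost of Covariate Adjustment in High-Dimensional Tensor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an image is used for classification, the effects of covariates are usually regressed out of each voxel. We determine the statistical cost of adjustment when the covariates are high-dimensional or act nonlinearly. Suppose that $d$ of the $p$ voxels are discriminative, and that a single covariate effect is learned at the squared rate $\varepsilon^2$ given by its local Rademacher complexity. Errors accumulate across voxels, which suggests a cost of $d\varepsilon^2$. We prove that the excess classification error $d\log p/n+\sqrt d\,\varepsilon^2$ is attainable for every bounded class of covariate effects and every covariate distribution. The square root is exact: for dictionaries of $N$ effects, the worst-case minimax rate is $(d\log p+\sqrt d\log N)/n$. For the CATCH model with $q\gg n$ covariates, $s$ of which act on each voxel, the minimax rate is $\{d\log p+s\log q+s\sqrt{d\log q}\}/n$ under a mild sample size condition. A convex program attains this rate up to a factor $\sqrt{\log q}$. In contrast, plug-in rules based on separate voxel regressions pay $ds\log q/n$, even when the discriminative tensor is known.

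**Key Words:** Covariate adjustment; linear discriminant analysis; local Rademacher complexity; minimax rate; sparsity; tensor classification.

## 1 Introduction

Imaging studies record a tensor $X$ for each subject, together with covariates $U$ such as age, site and genotype. The covariates shift the voxels. A classifier that ignores these shifts can be far from optimal, even when $U$ is independent of the class label $Y$. Pan, Mai and Zhang (2019) made this precise with the CATCH model, whose Bayes rule is the sign of

$$g_0(U)+\sum_{j=1}^p\beta_j\{X_j-g_j(U)\}.$$

Here $g_j$ is the effect of the covariates on voxel $j$, and only $d$ of the $\beta_j$ are nonzero. They estimate each $g_j$ by a separate linear regression on $q<n$ covariates, and they bound the classification error in the case without covariates. For imaging genetics, where $q\gg n$, they suggest penalizing each voxel's regression. This leaves open how many subjects are needed to adjust for rich covariates, and whether voxel-by-voxel adjustment is the right way to do it.

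The classifier needs the aggregate $\sum_j\beta_jg_j$, and there are two obvious strategies. One can add up $d$ separate estimates, but then their biases may add coherently. One can also apply sparse discriminant analysis to $(X,U)$ jointly, but the aggregate has up to $d$ times as many parameters as one $g_j$. Both strategies cost $d$ times the rate of a single regression.

In this article, we show that the correct factor is $\sqrt d$. First, we construct a classifier that pays only $\sqrt d$ times the single-regression rate, for an arbitrary bounded class of effects. Secondly, we prove that no classifier can improve this law, by finding the minimax rate for finite dictionaries up to constants. Thirdly, we find the minimax rate of the CATCH model with sparse high-dimensional covariates, including its logarithmic factors, with all parameters unknown. Finally, we prove that voxelwise plug-in adjustment does pay the factor $d$. For instance, when each voxel depends on $d$ covariates, the required sample size falls from $d^2$ to $d^{3/2}$, up to logarithms.

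Existing optimality theory for sparse discriminant analysis gives the rate $d\log p/n$ for vectors (Cai and Zhang, 2019) and for tensors (Min et al., 2023); Chen et al. (2024) treat low-rank discriminative tensors. These results do not address the cost of adjustment. Jiang et al. (2020) allow smooth covariate effects in a larger model, where $\beta$ also varies with $U$. They obtain consistency when $d$ times the squared smoothing rate vanishes. In two-stage sparse regression, the bounds of Lin et al. (2015) involve the product of the two sparsity levels. Partially linear theory (Müller and van de Geer, 2015) places the structural assumption on the aggregate itself. To our knowledge, none of the rates below has appeared before.

Several ingredients come from earlier work. Fitting a small correction to a pilot estimate is used in transfer learning (Bastani, 2021; Li et al., 2022). A square-root elbow and mixture lower bounds occur in estimating the sum of a sparse vector (Collier et al., 2017). Collier and Dalalyan (2017) showed, under column sparsity, that chi-square group thresholding can beat entrywise thresholding polynomially for vector-valued sums. Our screening step combines such a statistic with debiasing weights in the spirit of Javanmard and Montanari (2014). Our random dictionaries use the soft-covering idea of Wyner (1975).

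Section 2 gives the model, Section 3 the estimators, and Section 4 the theorems. Section 5 is a short discussion. The proofs are in the Supplementary Materials.

### 1.1 Notation

We identify a tensor in $\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$, where $p=\prod_mp_m$. Fix $C_0\ge4$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $C_0$. The tuning constants $A_1,A_2,\ldots$ are chosen sufficiently large, in that order. Throughout, $p$ exceeds a constant depending on $C_0$.

The observations are $O_i=(Y_i,U_i,X_i)$, and $P_n$ is the empirical mean. For a function $v$, the population and empirical $L_2$ norms are $\|v\|$ and $\|v\|_n$. With independent random signs $\sigma_i$, let

$$\mathcal R_n(\mathcal V)=\mathrm E\sup_{v\in\mathcal V}\Big|\frac1n\sum_{i=1}^n\sigma_iv(O_i)\Big|.$$

Function classes are assumed pointwise separable. Minimizers may be replaced by $1/n$-approximate minimizers.

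## 2 The Model

### 2.1 The model assumptions

Let $Y\in\{-1,1\}$, and let $U$ take values in any measurable space. We assume

$$\Pr(Y=1\mid U)=\frac1{1+e^{-g_0(U)}},\qquad X=g(U)+Y\mu+E,\tag{2.1}$$

where $g=(g_1,\ldots,g_p)$ and $E\sim N(0,\Sigma)$ is independent of $(Y,U)$. In the tensor normal model, $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$. Our upper bounds do not use this factorization and our lower bounds use $\Sigma=I$, so all results hold with or without it.

Put $\beta=2\Sigma^{-1}\mu$ and $V=X-g(U)$. The log-odds of $Y$ given $(U,X)$ is

$$f^*=g_0(U)+\beta^\top V.\tag{2.2}$$

We impose the following conditions.

**(C1)** The eigenvalues of $\Sigma$ and the norm $\|\beta\|_2$ lie in $[1/C_0,C_0]$, and $\beta$ is supported on a set $\mathcal D$ of size $d$.

**(C2)** $2\le d\le\sqrt p$ and $n\le p$.

Let $R(\widehat Y)$ be the error rate of a classifier given the training data, and let $R^*$ be the Bayes error. For a family $\mathcal P$ of distributions, define

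$$\mathcal M_n(\mathcal P)=\inf_{\widehat Y}\sup_{\mathcal P}\{\mathrm ER(\widehat Y)-R^*\}.$$

### 2.2 Two families of covariate effects

*General effects.* Let $\mathcal F$ be any class of functions with values in $[-1,1]$. Let $\mathcal P_{\mathcal F}$ consist of the distributions satisfying (2.1) and (C1) with $g_0,\ldots,g_p\in\mathcal F$. The law of $U$ is arbitrary. We call $\varepsilon$ a *critical radius* if $\varepsilon^2\ge\log p/n$ and

$$\mathcal R_n\{v=t(f-f'):\ 0\le t\le1,\ f,f'\in\mathcal F,\ \|v\|\le\varepsilon\}\le\varepsilon^2.\tag{2.3}$$

Then $\varepsilon^2$ is the standard error bound for one regression over $\mathcal F$ (Bartlett et al., 2005).

*Sparse linear effects.* Let $\mathcal P_{s,q}$ be the CATCH model with $q$ covariates, defined by (2.1), (C1) and the next condition.

**(C3)** Both classes have probability at least $1/C_0$, and $U\mid Y\sim N(\phi_0+Y\phi,\Psi)$. The eigenvalues of $\Psi$ lie in $[1/C_0,C_0]$, and $\|\phi_0\|_\infty\le C_0$. For $0\le j\le p$, we have $g_j(u)=m_j+\alpha_j^\top u$ with $\|\alpha_j\|_0\le s$. The direct effect $\alpha_0=2\Psi^{-1}\phi$ satisfies $\|\alpha_0\|_2\le C_0$.

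The indirect effects $\alpha_1,\ldots,\alpha_p$ may have arbitrary magnitudes and unrelated supports. For this family we write $L=\log q$ and $\varepsilon^2=sL/n$, and we assume

**(C4)** $s\ge1$, $sd\le\sqrt q$ and $\log p\le C_0\log q$.

### 2.3 A reference submodel

The cost of adjustment is already visible when

$$Y\text{ is uniform and independent of }U,\quad\Sigma=I,\quad\mu=d^{-1/2}1_{\mathcal D},\quad g_j=0\ \ (j\notin\mathcal D).\tag{2.4}$$

Here $\mathcal D$ is known, and the Bayes error is $\Phi(-1)$.

**Example 1.** In (2.4), let $U\sim N(0,I_q)$. Let the $\alpha_j$, $j\in\mathcal D$, have disjoint supports of size $s$ and nonzero entries $a$. If a rule uses only $t$ covariates, then at least $d-t/s$ discriminative voxels retain extra independent noise of variance at least $a^2$. Its error is therefore at least $\Phi[-\{t/(sd)+1/(1+a^2)\}^{1/2}]$. For large $a$, any method that selects at most $n$ variables from $(X,U)$ is close to random guessing when $n\ll ds$.

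## 3 Estimation Procedure

We split the sample into three parts. To simplify notation, we let each part have size $n$, which affects only constants. If a step is undefined, we return a constant classifier and the coefficient estimate zero. Let $\ell(x)=\log(1+e^{-x})$.

### 3.1 Voxelwise pilot estimates

The first part gives estimates $\widehat g_j$ and a symmetric set $\mathcal K$ of plausible estimation errors.

For general effects, $\widehat g_0$ minimizes $P_n\ell\{Yf(U)\}$ over $\mathcal F$. For $j\ge1$, $(\widehat g_j,\widehat\mu_j)$ minimizes $P_n|X_j-f(U)-bY|$ over $f\in\mathcal F$ and $|b|\le C_0^2$. We set

$$\mathcal K=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_n\le A_1\varepsilon\}.$$

For sparse linear effects, let $n_\pm$, $\bar U_\pm$ and $\bar X_\pm$ be the class sizes and class means. Let $\widehat\Psi$ be the pooled within-class covariance of $U$, and $\widehat v_j$ the pooled within-class covariance of $U$ with $X_j$. Put $\widehat v_0=\bar U_+-\bar U_-$. Following Candès and Tao (2007) and Cai and Liu (2011), compute

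$$\widetilde\alpha_j=\arg\min\{\|a\|_1:\|\widehat\Psi a-\widehat v_j\|_\infty\le A_1\sqrt{L/n}\}.$$

Obtain $\widehat\alpha_j$ by keeping its $s$ largest entries in absolute value. With $\widehat\phi_0=(\bar U_++\bar U_-)/2$, set

$$\widehat m_0=\log(n_+/n_-)-\widehat\alpha_0^\top\widehat\phi_0,\qquad\widehat m_j=(\bar X_{+,j}+\bar X_{-,j})/2-\widehat\alpha_j^\top\widehat\phi_0.$$

Finally, let $\widehat g_j(u)=\widehat m_j+\widehat\alpha_j^\top u$ and $\mathcal K=\{a_0+a^\top u:|a_0|+\|a\|_1\le A_2s\sqrt{L/n}\}$.

**Lemma 1.** *In the sparse case assume $sL\le cn$. In either case, with probability at least $1-C/n$,*

$$r_j:=g_j-\widehat g_j\in\mathcal K\quad(0\le j\le p),\qquad\mathcal R_n(\mathcal K)\lesssim\varepsilon^2.$$

*In the sparse case we also have $\max_j\|\widehat\alpha_j-\alpha_j\|_2^2\lesssim sL/n$ on this event.*

### 3.2 Joint readjustment

On the second part we adjust again, this time jointly with fitting the classifier. Let $t=1+C_0\sqrt d$ and consider the scores

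$$f=\widehat g_0(U)+b^\top\{X-\widehat g(U)\}+\psi(U),\tag{3.1}$$

with $\|b\|_2\le C_0$, $\|b\|_1\le C_0\sqrt d$ and $\psi\in t\,\mathrm{conv}(\mathcal K)$. Let $\widehat f$, with coefficient $\widehat b$, minimize

$$P_n\ell(Yf)+\lambda\|b\|_1,\qquad\lambda=A_3\sqrt{\log p/n}.\tag{3.2}$$

Our classifier is $\widehat Y=\mathrm{sign}\,\widehat f$. In the sparse case, (3.2) is a convex program in $p+q+1$ variables.

The idea is as follows. The accumulated error $\sum_j\beta_jr_j$ can have squared norm of order $d\varepsilon^2$, but it belongs to $t\,\mathrm{conv}(\mathcal K)$. Squared norms grow quadratically in $t$. Rademacher complexity grows only linearly, and it is unchanged by taking convex hulls. Hence the accumulated error can be learned to squared accuracy $\sqrt d\,\varepsilon^2$.

### 3.3 A refinement for sparse linear effects

To obtain the exact logarithmic factor, we screen for covariates whose remaining effect is spread over many voxels. Put

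$$\rho=\sqrt{dL}+L,\qquad h=\lceil s\rho\rceil.$$

On the second part, apply $n'=n-2$ orthonormal contrasts, orthogonal to the two class indicators, to $U$ and to $X-\widehat g(U)$. This gives matrices $\mathbf U\in\mathbb R^{n'\times q}$ and $\mathbf Z\in\mathbb R^{n'\times p}$. Subscripts select columns.

Using $\mathbf U$ alone, choose $\mathbf W\in\mathbb R^{n'\times q}$ with unit columns $w_l$, and numbers $c_l\ge1/A_4$, such that

$$\max_{|T|\le h}\|\mathbf W_T\|_{\rm op}\le A_4,\qquad\max_{|T|\le2s}\big\|n'^{-1/2}\mathbf W_T^\top\mathbf U_T-\mathrm{diag}(c_T)\big\|_{\rm op}\le A_4\sqrt{sL/n}.\tag{3.3}$$

For each set $\mathcal A$ of $d$ voxels, let $H(\mathcal A)$ contain the $h$ covariates $l$ with the largest values of $\|\mathbf Z_{\mathcal A}^\top w_l\|_2$.

**Lemma 2.** *Assume $hL\le C_0n$ and $d\le n$, and condition on a first sample for which the event of Lemma 1 holds. With probability at least $1-C/n$, (3.3) is feasible and*

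$$\sum_{l\notin H(\mathcal D)}\Big\{\sum_{j\in\mathcal D}\beta_j(\alpha_{jl}-\widehat\alpha_{jl})\Big\}^2\lesssim\frac hn.$$

On the third part, minimize $P_n\ell(Yf)$ over scores of the form (3.1) with $\psi(u)=a_0+a^\top u$. The constraints are now $\|b\|_1+|a_0|+\|a\|_1\le n$, and $\mathrm{supp}(b)\subset\mathcal A$, $\mathrm{supp}(a)\subset H(\mathcal A)$ for some $\mathcal A$ of size $d$. Let $\widetilde Y$ be the sign of the minimizer.

## 4 Theory

Conditions (C1) and (C2) are in force throughout, as are (C3) and (C4) for sparse linear effects. Our first result is the square-root law.

**Theorem 1.** *For every class $\mathcal F$ and every distribution in $\mathcal P_{\mathcal F}$ for which $\varepsilon$ is a critical radius,*

$$\mathrm ER(\widehat Y)-R^*+\mathrm E\|\widehat b-\beta\|_2^2\lesssim\frac{d\log p}n+\sqrt d\,\varepsilon^2.$$

*The same bound holds uniformly over $\mathcal P_{s,q}$, with $\varepsilon^2=s\log q/n$.*

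The class need not be convex, linear or smooth, and the covariates may be discrete. The next theorem shows that no better bound holds in this generality. It takes the worst case over dictionaries, as in aggregation theory, where one regression costs $\log N/n$ (Tsybakov, 2003).

**Theorem 2.** *For every $N\ge1$,*

$$\sup_{|\mathcal F|\le N}\mathcal M_n(\mathcal P_{\mathcal F})\asymp\min\Big\{1,\ \frac{d\log p+\sqrt d\log N}n\Big\},$$

*where the supremum ranges over all covariate spaces and dictionaries.*

Thus the Bayes error is attainable uniformly over dictionaries if and only if $n\gg d\log p+\sqrt d\log N$. The square root also governs sparse linear effects, with a smaller logarithmic factor.

**Theorem 3.** *We have*

$$\mathcal M_n(\mathcal P_{s,q})\gtrsim\min\Big\{1,\ \frac{d\log p+s\log q+s\sqrt{d\log q}}n\Big\}.\tag{4.1}$$

*If $h\log q\le C_0n$, the worst-case excess error of $\widetilde Y$ is at most a constant times the right side. Hence (4.1) is then the minimax rate.*

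The condition $h\log q\le C_0n$ says that the covariate terms in (4.1) are $O(1/\log q)$. Without it, Theorem 1 still matches (4.1) within a factor $\sqrt{\log q}$, in polynomial time. The three terms are the costs of finding the voxels, of one covariate regression, and of adjusting $d$ voxels together.

Finally, we consider voxelwise adjustment. Call $\widehat\alpha_j$ *voxelwise* if it uses only the labels, the covariates and voxel $j$, and if $\|\widehat\alpha_j\|_2\le q^{1/10}$. After this mild truncation, the definition covers the Lasso, concave penalties, best subsets, ridge and debiased estimators, with any tuning carried out within the voxel.

**Theorem 4.** *Assume $\log q\le n$ and $ns\le\sqrt q$. Consider any rule $\mathrm{sign}\{\widehat a_0+\sum_j\beta_j(X_j-\widehat\alpha_j^\top U)\}$ with the true $\beta$, voxelwise $\widehat\alpha_j$ and an arbitrary estimated intercept. There is a distribution in $\mathcal P_{s,q}$, with Bayes error $\Phi(-1)$, under which the error of this rule is at least*

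$$\Phi\Big[-\Big\{1+\frac{ds\log q}{40n}\Big\}^{-1/2}\Big]$$

*with probability at least $1-10q^{-1/20}$.*

Under these conditions, suppose that $d\log p+\sqrt d\,s\log q\ll n\ll ds\log q$. Then every voxelwise plug-in rule approaches random guessing in the worst case, while the convex procedure (3.2) approaches the Bayes error uniformly.

## 5 Discussion

Regressing the covariates out of each voxel does not make them dispensable. They should enter the classifier again, as a regularized correction. For unstructured linear effects with small $q$, the aggregate stays in the same small space as each $g_j$, which explains why the issue does not arise in the original CATCH setting.

The upper bounds extend to a fixed number of classes with comparable probabilities, provided each pair of classes satisfies our conditions. Run the binary rule on every pair, and predict a class from which every other class can be reached by a chain of wins. Such a class exists in any tournament. Telescoping the posterior probabilities along a chain to the Bayes class bounds the excess error by the sum of the pairwise excess errors.

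Some questions remain open. Our procedures take $C_0$, $d$ and $\varepsilon$ as inputs. The refinement in Section 3.3 is combinatorial, and we do not know whether its $\sqrt{\log q}$ gain is available in polynomial time. We also do not know whether the condition $h\log q\le C_0n$ can be removed.

# Supplementary Materials

## A Technical Lemmas

Let $\mathcal E(f)=\mathrm E\ell(Yf)-\mathrm E\ell(Yf^*)$. In both families, $\mathrm E|f^*|\le C$.

**Lemma A.1.** *Let $f=f^*+v^\top V+\eta(U)$ for a vector $v$ and a function $\eta$.*

1. *$R(\mathrm{sign}f)-R^*\lesssim\mathcal E(f)\le\|f-f^*\|^2/8$.*
2. *If $\Pr(|f-f^*|\ge x)\ge c$, then $\mathcal E(f)\gtrsim\min(x^2,x)$. In particular, $\mathcal E(f)\gtrsim\min(\|v\|_2^2,\|v\|_2)$.*

**Proof of Lemma A.1.** With $\Lambda(x)=\log(1+e^x)$, we have $\mathcal E(f)=\mathrm E\,\mathrm{kl}(f^*,f)$, where $\mathrm{kl}(x,y)=\int_x^y(y-z)\Lambda''(z)\,dz$ is a Bernoulli divergence. Hence $\mathrm{kl}(x,y)\le(x-y)^2/8$, and

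$$\mathrm{kl}(x,y)\ge c_B\min\{(x-y)^2,|x-y|\}\quad\text{if }|x|\le B.\tag{A.1}$$

For part 2, choose $B$ with $\Pr(|f^*|>B)\le c/2$ and apply (A.1). Given $(U,Y)$, the variable $f-f^*$ is normal with variance $v^\top\Sigma v$, so we may take $x$ proportional to $\|v\|_2$.

For part 1, the excess error equals $\mathrm E[|\tanh(f^*/2)|1\{\mathrm{sign}f\ne\mathrm{sign}f^*\}]$. If the signs differ and $|f^*|>1$, then $\mathrm{kl}(f^*,f)\ge c$ by Pinsker's inequality. It therefore suffices to bound

$$\mathrm E\big[|f^*|\,1\{|f^*|\le\min(1,|f-f^*|)\}\big].\tag{A.2}$$

Write $f-f^*=af^*+\zeta$ with $a=v^\top\Sigma\beta/\beta^\top\Sigma\beta$. Given $(U,Y)$, the variables $f^*$ and $\zeta$ are independent normals. Condition on $(U,Y,\zeta)$, let $\varphi_*$ be the conditional density of $f^*$, and put $w=\min(1,|a|+|\zeta|)$. The event in (A.2) implies $|f^*|\le w$. Its conditional contribution is thus at most $w^2\sup_{[-1,1]}\varphi_*$.

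For $I=[1,2]$ or $I=[-2,-1]$, we have $\sup_{[-1,1]}\varphi_*\lesssim\inf_I\varphi_*$. This follows by monotonicity if the mean is outside $[-2,2]$, and from $\beta^\top\Sigma\beta\asymp1$ otherwise.

Let $m$ be the larger value of $|ax+\zeta|$ at the endpoints of $I$. Then $|a|\le2m$ and $|\zeta|\le3m$. Within distance $1/4$ of the maximizing endpoint, $|ax+\zeta|\ge m/2\ge w/10$. By (A.1), the conditional mean of $\mathrm{kl}(f^*,f)$ is at least $cw^2\inf_I\varphi_*$. Hence (A.2) is at most $C\mathcal E(f)$. □

**Lemma A.2.** *Let $\widehat f$ minimize $P_n\ell(Yf)+J(f)$ over a fixed class $\mathcal S$. For any $\bar f\in\mathcal S$,*

$$\tfrac12\mathrm E\mathcal E(\widehat f)\le\mathcal E(\bar f)+\mathrm E\sup_{f\in\mathcal S}\Big\{\frac2n\sum_i\sigma_i(f-\bar f)(O_i)+J(\bar f)-J(f)-\tfrac12\mathcal E(f)\Big\}.$$

**Proof of Lemma A.2.** Put $G(f)=J(f)-J(\bar f)+\mathcal E(f)/2$ and $D_f=\ell(Yf)-\ell(Y\bar f)$. The definition of $\widehat f$ gives

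$$\tfrac12\mathcal E(\widehat f)\le\mathcal E(\bar f)+\sup_f\{(P-P_n)D_f-G(f)\}.$$

Symmetrize with an independent sample, assigning $G/2$ to each sample. The expected supremum is then at most $\mathrm E\sup_f\{2n^{-1}\sum_i\sigma_iD_f(O_i)-G(f)\}$.

For 1-Lipschitz maps $F_i$ and arbitrary functions $x_i$ and $G$, the contraction inequality of Meir and Zhang (2003) states that

$$\mathrm E\sup_f\Big\{\sum_i\sigma_iF_i(x_i(f))-G(f)\Big\}\le\mathrm E\sup_f\Big\{\sum_i\sigma_ix_i(f)-G(f)\Big\}.$$

Since $\ell$ is 1-Lipschitz, the conclusion follows. □

We also use the following standard consequence of Talagrand's inequality and peeling; see Bartlett et al. (2005) and Wainwright (2019, Theorem 14.20).

**Proposition A.1.** *Let $\mathcal V$ be star-shaped about zero and uniformly bounded by $C$. Suppose $n\delta^2\ge1$ and $\mathcal R_n\{v\in\mathcal V:\|v\|\le\delta\}\le C\delta^2$. Let $F(x,o)$ be $C$-Lipschitz in $x$. With probability at least $1-C'e^{-c'n\delta^2}$,*

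$$|(P_n-P)\{F(v(O),O)-F(0,O)\}|\le C'\delta(\|v\|+\delta)\quad\text{for all }v\in\mathcal V,$$

*where $c',C'$ depend only on $C$.*

## B Proofs for Lemmas 1 and 2

**Proof of Lemma 1.** *General effects.* Consider

$$\mathcal V=\{t(f-f')(U)+bY:0\le t\le1,\ f,f'\in\mathcal F,\ |b|\le2C_0^2\}.$$

Since $|g_0|\le1$, we have $\mathrm{var}(Y\mid U)\ge c$. It follows that $\|v\|+|b|\lesssim\|v(U)+bY\|$. By (2.3) and star-shapedness, the complexity of $\mathcal V$ at radius $\delta\ge\varepsilon$ is at most $C\delta\varepsilon+C\delta/\sqrt n\le C\delta^2$.

Apply Proposition A.1 with $\delta$ a large multiple of $\varepsilon$. We use it for the $p$ absolute losses and the logistic loss, each centered at the truth, and for the square function on a bounded interval. The total failure probability is at most $C/p\le C/n$.

Each population excess loss is at least $c\|v\|^2$. For the absolute loss this holds because $\mathrm E|E_j-x|-\mathrm E|E_j|\gtrsim x^2$ for bounded $x$. For the logistic loss it follows from (A.1). The true pair $(g_j,\mu_j)$ is feasible, so each fitted error $v$ obeys $\|v\|^2\lesssim\varepsilon(\|v\|+\varepsilon)$. Hence $\|r_j\|\lesssim\varepsilon$.

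The bound for squares gives $\|v\|_n\lesssim\|v\|+\varepsilon$ and $\|v\|\lesssim\|v\|_n+\varepsilon$ on $\mathcal V$. Thus $r_j\in\mathcal K$, and all members of $\mathcal K$ have norm $O(\varepsilon)$. Now (2.3) gives $\mathcal R_n(\mathcal K)\lesssim\varepsilon^2$.

*Sparse linear effects.* Condition on the labels. Both classes have at least $cn$ members, except with probability $2e^{-cn}$. For $j\ge1$, the vector $\widehat v_j-\widehat\Psi\alpha_j$ is the pooled sample covariance of $U$ and $E_j$. For $j=0$, it equals $(\widehat v_0-2\phi)-(\widehat\Psi-\Psi)\alpha_0$. Bernstein's inequality and $n\le p\le q^{C_0}$ show that all these vectors have maximum norm $O(\sqrt{L/n})$, with probability $1-C/n$.

So $\alpha_j$ is feasible, and $x=\widetilde\alpha_j-\alpha_j$ satisfies

$$\|x\|_1\le2\sqrt s\|x\|_2,\qquad x^\top\widehat\Psi x\lesssim\sqrt{L/n}\,\|x\|_1.$$

By Raskutti et al. (2010, Theorem 1), with probability $1-Ce^{-cn}$,

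$$\|\widehat\Psi^{1/2}x\|_2\ge c\|x\|_2-C\sqrt{L/n}\,\|x\|_1\quad\text{for all }x.$$

Since $sL\le cn$, we obtain $\|x\|_2^2\lesssim sL/n$. Keeping the $s$ largest entries at most doubles the Euclidean error. Consequently $\|\widehat\alpha_j-\alpha_j\|_1\lesssim s\sqrt{L/n}$.

Each intercept error is $(\alpha_j-\widehat\alpha_j)^\top\widehat\phi_0$ plus a remainder. For $j\ge1$, the remainder is $(\bar E_{+,j}+\bar E_{-,j})/2$. For $j=0$, it is the error of $\log(n_+/n_-)$ minus $\alpha_0^\top(\widehat\phi_0-\phi_0)$. With probability $1-C/n$, all remainders are $O(\sqrt{L/n})$ and $\|\widehat\phi_0\|_\infty\le C$. Hence $r_j\in\mathcal K$.

Finally, the sub-Gaussian maximal inequality gives $\mathcal R_n(\mathcal K)\lesssim s\sqrt{L/n}\cdot\sqrt{L/n}$. □

**Proof of Lemma 2.** Let $\Delta\in\mathbb R^{d\times q}$ have rows $\Delta_j=\alpha_j-\widehat\alpha_j$, $j\in\mathcal D$. Row $j$ has a support $T_j$ of size at most $2s$ and squared norm $O(sL/n)$. We have

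$$\mathbf Z_{\mathcal D}=\mathbf U\Delta^\top+\mathbf E,$$

where $\mathbf U$ and $\mathbf E$ are independent, with independent $N(0,\Psi)$ and $N(0,\Sigma_{\mathcal{DD}})$ rows. Each event used below has probability at least $1-C/n$.

We first check feasibility. Let $\mathbf W^*=\mathbf U\Psi^{-1}$, so that $\mathrm E\mathbf W^{*\top}\mathbf U=n'I$. Its columns have norms of order $\sqrt n$. A net argument, Bernstein's inequality and a union bound over $T$ give

$$\max_{|T|\le h}\|\mathbf W_T^*\|_{\rm op}\lesssim\sqrt n+\sqrt{hL}\lesssim\sqrt n,\qquad\max_{|T|\le2s}\|\mathbf W_T^{*\top}\mathbf U_T/n'-I\|_{\rm op}\lesssim\sqrt{sL/n}.$$

Normalizing the columns and taking $c_l=\sqrt{n'}/\|w_l^*\|_2$ gives (3.3).

Now let $\mathbf W$ be the chosen solution, and put $\nu_l=\Delta\mathbf U^\top w_l$ and $H=H(\mathcal D)$. Given $\mathbf U$, we have $\mathbf Z_{\mathcal D}^\top w_l\sim N(\nu_l,\Sigma_{\mathcal{DD}})$. Simultaneously for all $l$, the squared noise norm is within $C\rho$ of its mean, and the cross term is at most $C\sqrt L\|\nu_l\|_2$ in absolute value. Therefore

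$$\tfrac12\|\nu_l\|_2^2-C\rho\le\|\mathbf Z_{\mathcal D}^\top w_l\|_2^2-\mathrm{tr}\,\Sigma_{\mathcal{DD}}\le2\|\nu_l\|_2^2+C\rho.\tag{B.1}$$

A chi-square bound for each row gives $\|\Delta\mathbf U^\top\|_F^2\lesssim dsL$. Hence, by (3.3),

$$\frac1h\sum_{l\in H}\|\nu_l\|_2^2\le\frac{\|\Delta\mathbf U^\top\|_F^2\|\mathbf W_H\|_{\rm op}^2}h\lesssim\frac{dL}\rho\le\rho.$$

Every unselected statistic is at most the average selected statistic. So (B.1) yields

$$\|\nu_l\|_2^2\lesssim\rho\quad\text{for all }l\notin H.\tag{B.2}$$

Apply the second inequality of (3.3) with $T=T_j$ to the vector $\Delta_j$. This gives

$$\Delta_{jl}=1\{l\in T_j\}\frac{(\nu_l)_j}{c_l\sqrt{n'}}+\Xi_{jl},\qquad\|\Xi\|_F^2\lesssim d(sL/n)^2.$$

By the Cauchy–Schwarz inequality and (B.2),

$$\sum_{l\notin H}\Big(\sum_j\beta_j\Delta_{jl}\Big)^2\lesssim\frac\rho n\sum_l\sum_{j:\,l\in T_j}\beta_j^2+\|\Xi\|_F^2\lesssim\frac{s\rho}n+\frac{ds^2L^2}{n^2}.$$

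Since $ds^2L^2\le h^2L\le C_0hn$, the right side is $O(h/n)$. □

## C Proofs for the Upper Bounds in Theorems 1–3

We may assume that the claimed rate is below a small constant, as the bounds are otherwise trivial. We condition on the earlier parts of the sample and work on the events of Lemma 1 and, for Theorem 3, Lemma 2. Their complements contribute $O(1/n)$.

**Proof of Theorem 1.** Write $r=(r_1,\ldots,r_p)$, so that $X-\widehat g(U)=V+r(U)$. The choice $b=\beta$, $\psi=r_0-\beta^\top r$ is feasible in (3.1) and gives $f^*$. For any feasible score, with $v=b-\beta$,

$$f-f^*=v^\top V+\eta(U),\qquad\eta=b^\top r-r_0+\psi\in2t\,\mathrm{conv}(\mathcal K).$$

We have $\|v\|_1\le2t$ and $\|v\|_2\le2C_0$. Lemma A.1 gives $\mathcal E(f)\gtrsim\|v\|_2^2$. Since $\beta$ is $d$-sparse,

$$\|\beta\|_1-\|b\|_1\le2\sqrt d\|v\|_2-\|v\|_1.$$

Lemma A.2 with $\bar f=f^*$ now yields

$$\tfrac12\mathrm E\mathcal E(\widehat f)\le2t\,\mathrm E\Big(\Big\|\frac2n\sum_i\sigma_iV_i\Big\|_\infty-\lambda\Big)_++4t\,\mathcal R_n(\mathcal K)+\sup_{x\ge0}(2\lambda\sqrt d\,x-cx^2).$$

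The coordinates of $V$ are uniformly sub-Gaussian, so the first expectation is at most $\int_\lambda^\infty2pe^{-cnx^2}dx\lesssim1/n$. The second term is $O(\sqrt d\,\varepsilon^2)$ and the third is $O(d\log p/n)$. Both conclusions follow from Lemma A.1. □

**Proof of the upper bound in Theorem 2.** If $|\mathcal F|\le N$, the supremum in (2.3) is a maximum over at most $N^2$ functions, each bounded by 2 and of norm at most $\varepsilon$. By Bernstein's maximal inequality, its expectation is at most $C\varepsilon\sqrt{\log(2N)/n}+C\log(2N)/n$. Hence $\varepsilon^2=C\log(Np)/n$ defines a critical radius for every law of $U$. Apply Theorem 1. □

**Proof of the upper bound in Theorem 3.** Let $\xi=(V,U-\phi_0,1)$. Given $Y$, it is normal with mean $(Y\mu,Y\phi,1)$ and covariance $\mathrm{diag}(\Sigma,\Psi,0)$. The mean has bounded norm. Hence $\theta^\top\xi$ has sub-Gaussian norm $O(\|\theta\|_2)$ and second moment at least $c\|\theta\|_2^2$.

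Each feasible score satisfies $f-f^*=\theta_f^\top\xi$. The $\ell_1$ constraint and $r_j\in\mathcal K$ give $\|\theta_f\|_2\le Cn^2$. By the Paley–Zygmund inequality and Lemma A.1,

$$\mathcal E(f)\gtrsim\min(\|\theta_f\|_2^2,\|\theta_f\|_2).\tag{C.1}$$

Define $\bar f$ by $b=\beta$ and $a=-(\Delta^\top\beta_{\mathcal D})_H$, where $H=H(\mathcal D)$ and restricted vectors are padded with zeros. Choose $a_0$ so that

$$\bar f-f^*=\{(\Delta^\top\beta_{\mathcal D})_{H^c}+\widehat\alpha_0-\alpha_0\}^\top(U-\phi_0).$$

Its coefficients have $\ell_1$ norm $O(\sqrt d+\sqrt d\,s\sqrt{L/n})=O(\sqrt n)$, so it is feasible. Lemmas 1, 2 and A.1 give $\|\theta_{\bar f}\|_2^2+\mathcal E(\bar f)\lesssim h/n$.

For each $\mathcal A$, the vectors $\theta_f-\theta_{\bar f}$ lie in a fixed space of dimension at most $d+h+2$. Let $\Gamma$ be the largest norm of the projection of $2n^{-1}\sum_i\sigma_i\xi_i$ on these spaces. There are at most $p^d$ spaces, so a net argument gives

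$$\Pr\{n\Gamma^2>C(d\log p+h+x)\}\le e^{-x}.$$

By (C.1), the supremum in Lemma A.2, with $J=0$, is at most

$$\Gamma\|\theta_{\bar f}\|_2+C\Gamma^2+Cn^2\Gamma1\{\Gamma>c\}.$$

The last term has expectation $O(n^2e^{-cn})$, and the others have expectation $O\{(d\log p+h)/n\}$. Lemmas A.2 and A.1 complete the proof. □

## D Proofs for the Lower Bounds in Theorems 2 and 3

These proofs do not use $n\le p$. Since $\mathcal M_n$ is nonincreasing in $n$, we may increase $n$ until the rate under consideration is below a fixed constant. This accounts for the minimum with 1. It suffices to prove the voxel term and the covariate term separately.

We use the following packing. For large $x$, there is a set $\Omega$ of words of length $m$, over an alphabet of size $Q=\lfloor\sqrt x\rfloor$, with pairwise Hamming distance at least $m/2$ and

$$\log|\Omega|\ge m\log x/5.\tag{D.1}$$

It is obtained greedily, since a ball of radius $m/2$ contains at most $2^mQ^{m/2}$ words.

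**Lemma D.1.** *Even when $g_0=\cdots=g_p=0$ and $\Sigma=I$, the minimax excess error is at least $c\min(1,d\log p/n)$.*

This rate is known (Cai and Zhang, 2019). We give a proof for our parameter space.

**Proof of Lemma D.1.** Use (D.1) with $x=p$ and $m=d-1$. Each word $\omega$ selects one coordinate from each of $d-1$ disjoint blocks not containing coordinate 1. Let

$$\mu_\omega=e_1+\delta(d-1)^{-1/2}1_\omega,\qquad\delta^2=(d-1)\log p/(20n)\le1.$$

These vectors have equal norms, and their pairwise angles lie in $[\delta/\sqrt2,\pi/2]$. For $Z\sim N(0,I)$, the excess error of a fixed rule $\chi$ under $\mu$ is

$$e^{-\|\mu\|_2^2/2}\,\mathrm E\big[|\sinh(\mu^\top Z)|1\{\chi(U,Z)\ne\mathrm{sign}(\mu^\top Z)\}\big].$$

The sum for two distinct vectors $\mu,\mu'$ is at least $e^{-1}\mathrm E[\min(|\mu^\top Z|,|\mu'^\top Z|)1\{\text{the signs differ}\}]$. In polar coordinates this is at least $c\delta^2$. So a rule with excess error below $c\delta^2/2$ identifies $\omega$.

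Each training distribution has divergence $n\delta^2/2\le\log|\Omega|/8$ from the one with $\mu=e_1$. Fano's inequality gives the conclusion. □

For the covariate terms, the test distributions under different hypotheses can be nearly singular. We handle this with the next reduction.

**Lemma D.2.** *In submodel (2.4), let $(U,X)$ be the test point and put $\tau=\mu^\top g(U)$. For every classifier there is a statistic $\widehat\tau$, computed from the training data and $(U,X)$, such that for all $g$,*

$$\mathrm ER(\widehat Y)-R^*\gtrsim\mathrm E[(\widehat\tau-\tau)^21\{|\tau|\le1\}].$$

**Proof of Lemma D.2.** Write $X=T\mu+X_\perp$ with $X_\perp$ orthogonal to $\mu$. Then $T=\tau+Y+\mu^\top E$, and $(Y,\mu^\top E)$ is independent of $(U,X_\perp)$.

Condition on the training data and $(U,X_\perp)$. The classifier becomes a function $\chi(T)$. Its conditional excess error is $S(\tau)$, where, with $\varphi$ the standard normal density,

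$$S(x)=\tfrac12\int|\varphi(t-x-1)-\varphi(t-x+1)|\,1\{\chi(t)\ne\mathrm{sign}(t-x)\}\,dt.$$

Let $-1\le x<x'\le1$. At each $t\in(x,x')$, one of the two indicators equals one. The corresponding weights are at least $c|t-x|$ and $c|t-x'|$. Thus $S(x)+S(x')\gtrsim(x-x')^2$.

Let $\widehat\tau$ minimize the continuous function $S$ on $[-1,1]$. If $|\tau|\le1$, then $2S(\tau)\ge S(\tau)+S(\widehat\tau)\gtrsim(\widehat\tau-\tau)^2$. □

In both proofs below, $n_1=n+1$, and "the data" means all $n_1$ observations, including the test point and its label.

**Proof of the lower bound in Theorem 2.** If $N$ is bounded or $N<d^8$, then $\sqrt d\log N\lesssim d\log p$, and Lemma D.1 with $\mathcal F=\{0\}$ suffices. Otherwise set

$$m=\lfloor\sqrt d\log N/500\rfloor,\qquad b=\min(1,7d^{-1/4}),\qquad a^2=\frac{10^{-5}m}{n_1\sqrt d}.$$

We may assume $1\le m\le n_1$.

*The prior.* In (2.4), let $U$ be uniform on $\{1,\ldots,m\}$. Draw $\omega$ uniformly from $\{-1,1\}^m$. Given $\omega$, draw independent signs $z_{ju}$ with mean $b\omega_u$, and set $g_j(u)=az_{ju}$ for $j\in\mathcal D$.

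For each $j\in\mathcal D$, form a list of $N'=\lfloor(N-1)/d\rfloor$ sign vectors. It contains $z_j$ at a uniformly random position, and its other members are independent and uniform. Let $\mathcal F$ consist of zero and $a$ times the listed vectors. The classifier may depend on the lists.

*The lists are nearly uninformative.* Let $n_u$ be the number of observations with $U_i=u$, and put $S_{ju}=\sum_{i:U_i=u}(X_{ij}-Y_i\mu_j)$. Given the covariates and signs, $S_{ju}\sim N(n_uaz_{ju},n_u)$. Hence, conditionally,

$$\mathrm E\tanh^2(aS_{ju})\le\min(1,\ n_ua^2+n_u^2a^4)\le2n_ua^2.\tag{D.2}$$

Given $\omega$ and the data, the $z_{ju}$ are independent. Their means are $\kappa_{ju}=\tanh\{\mathrm{artanh}(b\omega_u)+aS_{ju}\}$, read as $\omega_u$ if $b=1$. Thus $|\kappa_{ju}|\le b+|\tanh(aS_{ju})|$.

The posterior density of $z_j$ relative to the uniform law is $\pi_j(z)=\prod_u(1+\kappa_{ju}z_u)$. The density of list $j$, relative to a list of independent uniform vectors, is the average of $\pi_j$ over its $N'$ members. Its chi-square divergence is therefore at most $\prod_u(1+\kappa_{ju}^2)/N'$.

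Given $\omega$ and the covariates, these factors are independent. By (D.2), the expected product is at most

$$\exp(2mb^2+4n_1a^2)\le\exp(102m/\sqrt d)\le N^{1/4}.$$

The $d$ lists are conditionally independent, so their expected Kullback–Leibler divergence from uniform lists is at most $dN^{1/4}/N'\le2N^{-1/2}$. By Pinsker's inequality, the joint law of $\omega$, the data and the lists is within total variation $N^{-1/4}\le0.05$ of a law under which the lists are independent of the rest.

*The data do not reveal the sign at the test point.* Let $u$ be the test covariate. Given the covariates and labels, the data depend on $\omega_u$ only through the $S_{ju}$, $j\in\mathcal D$. Relative to a fair sign $z_{ju}$, each has likelihood ratio $1+b\omega_u\tanh(aS_{ju})$.

By (D.2), each of the two hypotheses has divergence at most $2db^2n_ua^2$ from this reference law. Since $\mathrm En_u=1+n/m\le2n_1/m$, their expected total variation distance is at most $2\sqrt{98\cdot10^{-5}}<0.1$. Any guess of $\omega_u$ from the data therefore errs with probability at least $0.45$. With access to the lists, it errs with probability at least $0.4$. In particular, $\Pr(\omega_u\widehat\tau\le0)\ge0.4$.

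*Conclusion.* Put $\delta=ab\sqrt d$. Then $10^{-5}m/n_1\le\delta^2\le49\cdot10^{-5}$. Given $\omega$ and $u$, the variable $\tau$ has mean $\omega_u\delta$ and variance $a^2(1-b^2)$. Chebyshev's inequality gives

$$\Pr(|\tau-\omega_u\delta|>\delta/2)\le\frac{4(1-b^2)}{b^2d}<0.1.$$

So with probability at least $0.3$, both $|\tau|\le1$ and $|\widehat\tau-\tau|\ge\delta/2$.

By Lemma D.2, the average excess error is at least $c\delta^2\gtrsim\sqrt d\log N/n$. This holds for every assignment of classifiers to the finitely many possible lists. Hence it bounds the minimax risk for at least one dictionary. □

**Proof of the lower bound in Theorem 3.** Let $k=\max(1,\lfloor\sqrt{d/L}\rfloor)$, so that $kL\asymp L+\sqrt{dL}$ and $k^2\le d$. We may assume $skL\le n_1/20$. Set

$$\kappa=\frac{k^2L}{200d},\qquad a^2=\frac\kappa{n_1},\qquad\delta^2=\frac{skL}{200n_1}.$$

*The prior.* In (2.4), let $U\sim N(0,I_q)$. By (C4), we can form $s$ groups, each containing $k$ blocks of $\lfloor\sqrt q\rfloor$ covariates, with all blocks disjoint. Draw $\omega$ uniformly from the packing (D.1) with $x=q$ and $m=sk$. It marks one covariate in every block.

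Independently for each $j\in\mathcal D$ and each group, choose one of the $k$ marked covariates uniformly. Put the coefficient $a$ at the chosen positions of $\alpha_j$, and zero elsewhere.

Then $\tau=\theta^\top U$, where $\theta=d^{-1/2}\sum_{j\in\mathcal D}\alpha_j$. Its conditional mean is $\theta_\omega=(a\sqrt d/k)1_\omega$. Direct calculation gives, for $\omega'\ne\omega$,

$$\|\theta_\omega\|_2^2=\delta^2,\qquad\|\theta_\omega-\theta_{\omega'}\|_2^2\ge\delta^2,\qquad\mathrm E\|\theta-\theta_\omega\|_2^2=\frac{(k-1)\delta^2}d\le\frac{\delta^2}{\sqrt{dL}}.\tag{D.3}$$

*The information bound.* Let $P_\omega$ be the law of the data given $\omega$, and $P_0$ the law when all $\alpha_j=0$. Given $\omega$, the covariates and the labels, the voxels are independent. Let $\alpha,\alpha'$ be two independent draws of one coefficient vector given $\omega$, and put $v=sa^2=k\delta^2/d\le1/8$.

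For each voxel use $\mathrm{KL}\le\log(1+\chi^2)$, and then apply Jensen's inequality over the covariates. This gives

$$\begin{aligned}\mathrm{KL}(P_\omega\|P_0)&\le d\log\mathrm E\exp\Big\{\sum_{i=1}^{n_1}(\alpha^\top U_i)(\alpha'^\top U_i)\Big\}\\&=d\log\mathrm E\{(1-\alpha^\top\alpha')^2-v^2\}^{-n_1/2}\\&\le d\log\mathrm Ee^{2\kappa J}+dn_1v^2,\end{aligned}$$

where $J=\alpha^\top\alpha'/a^2\sim\mathrm{Bin}(s,1/k)$. The last step uses $-\tfrac12\log(1-x)\le x$ for $0\le x\le1/2$.

If $k=1$, then $\log\mathrm Ee^{2\kappa J}=2\kappa s$. If $k\ge2$, then $\kappa\le1/200$ and $\log\mathrm Ee^{2\kappa J}\le s(e^{2\kappa}-1)/k\le4\kappa s/k$. Also $d\kappa s/k=n_1\delta^2$ and $dv^2\le\delta^2$. Hence

$$\mathrm{KL}(P_\omega\|P_0)\le5n_1\delta^2=skL/40\le\log|\Omega|/8.$$

By Fano's inequality, every estimator of $\omega$ errs with probability at least $3/4$.

*From classification to decoding.* Let $\widehat\tau_i$ be the statistic of Lemma D.2, computed with observation $i$ as the test point and the others as training data. Call $\omega'$ *compatible* if $|\widehat\tau_i-\theta_{\omega'}^\top U_i|<\delta/8$ for more than $3n_1/4$ indices.

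If two distinct words $\omega',\omega''$ are compatible, then $|(\theta_{\omega'}-\theta_{\omega''})^\top U_i|<\delta/4$ for more than half of the indices. By (D.3), each such inequality has probability at most $0.2$. Hoeffding's inequality shows that two compatible words exist with probability at most

$$|\Omega|^2e^{-0.18n_1}\le e^{skL-0.18n_1}\le1/4.$$

Consider the estimator that returns a compatible word when one exists. Since it errs with probability at least $3/4$, the true word is incompatible with probability at least $1/2$. By symmetry among the observations,

$$\Pr(|\widehat\tau-\theta_\omega^\top U|\ge\delta/8)\ge1/8.$$

For large $q$, (D.3) and Markov's inequality give

$$\Pr(|\tau-\theta_\omega^\top U|>\delta/16)\le256/\sqrt{dL}\le1/32,\qquad\Pr(|\tau|>1)\le2\delta^2\le1/32.$$

Thus $|\widehat\tau-\tau|\ge\delta/16$ and $|\tau|\le1$ hold together with probability at least $1/16$. Lemma D.2 gives an excess error of at least $c\delta^2\gtrsim s(L+\sqrt{dL})/n$. Together with Lemma D.1, this proves (4.1). □

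## E Proof for Theorem 4

**Proof of Theorem 4.** Work in (2.4) with $U\sim N(0,I_q)$. Form $s$ blocks of $Q=\lfloor q/s\rfloor$ covariates, and let $a^2=L/(10n)$. Let $\alpha$ have the entry $a$ at one uniformly chosen position in each block, independently across blocks, and zero elsewhere. Set $\alpha_j=\alpha$ for all $j\in\mathcal D$.

Fix a voxel $j\in\mathcal D$, a block, and the positions in all other blocks. Let $P_l$ be the law of the data used by $\widehat\alpha_j$ when the position in this block is $l$. Let $P_0$ be the law when this block is zero. Then

$$\mathrm E_0(dP_l/dP_0)^2=(1-2a^2)^{-n/2}\le e^{2na^2}=q^{1/5}.$$

Applying the Cauchy–Schwarz inequality twice and using $ns\le\sqrt q$, we obtain

$$\frac1Q\sum_l\mathrm E_l|\widehat\alpha_{jl}|\le q^{1/10}\Big(\frac{\mathrm E_0\|\widehat\alpha_j\|_2^2}Q\Big)^{1/2}\le q^{1/5}\sqrt{2s/q}\le5q^{-1/20}a.$$

Let $\bar\alpha=d^{-1}\sum_{j\in\mathcal D}\widehat\alpha_j$ and $S=\mathrm{supp}(\alpha)$. Summing over blocks and averaging over voxels gives $\mathrm E\|\bar\alpha_S\|_1\le5q^{-1/20}sa$. So, for some fixed $\alpha$, we have $\|\bar\alpha_S\|_1\le sa/2$ with probability at least $1-10q^{-1/20}$. On this event, $\|\alpha-\bar\alpha\|_2^2\ge sa^2/4$.

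Given the training data, half of the test score equals

$$Y+\mu^\top E+\sqrt d\,(\alpha-\bar\alpha)^\top U+\widehat a_0/2.$$

Its noise is normal, independent of $Y$, and has variance $1+d\|\alpha-\bar\alpha\|_2^2\ge1+dsL/(40n)$. The error rate is smallest when the intercept is zero, which gives the stated bound. □

## References

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science*, 67:2964–2984.

Cai, T. T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association*, 106:1566–1577.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B*, 81:675–705.

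Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35:2313–2351.

Chen, E., Han, Y., and Li, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45:923–958.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jiang, B., Chen, Z., and Leng, C. (2020). Dynamic linear discriminant analysis in high dimensional space. *Bernoulli*, 26:1234–1268.

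Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84:149–173.

Lin, W., Feng, R., and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association*, 110:270–288.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860.

Min, K., Mai, Q., and Li, J. (2023). Optimality in high-dimensional tensor discriminant analysis. *Pattern Recognition*, 143:109803.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, 42:580–608.

Pan, Y., Mai, Q., and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association*, 114:1305–1319.

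Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, pages 303–313. Springer.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179.
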